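# Contingent derivatives of every order for weak vector variational inequalities on compact sets, with explicit formulas for subanalytic sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the map $G(x)=\langle F(x),x-K\rangle$ that generates the gap function of a weak vector variational inequality on a compact set $K$. We first extend the contingent derivative formula of Sun, Chai, Guo and Zeng to every order. For a finite-dimensional subanalytic set $K$, we then eliminate the $\Phi$-contingent cone: the derivative is given by finitely many linear equations in tangent jets of $K$ with fractional exponents. This needs no coerciveness condition, and directional compactness of $F$ replaces differentiability. If $K\subseteq\mathbb R^n$ is described by polynomial inequalities of degree at most $d$, then denominators at most $(2d-1)^{n-1}$ suffice at every order, and the denominator $d^{n-1}$ can be necessary. We deduce an upper estimate for the derivatives of the gap function. It is an equality when $K$ is convex, the image space is finite-dimensional and a normal efficiency condition holds.

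*Keywords:* Higher-order contingent derivative, gap function, weak vector variational inequality, semi-algebraic set, Puiseux expansion.

*MSC:* 49K40, 90C29, 90C31, 14P10.

## 1. Introduction

Vector variational inequalities go back to Giannessi [10] and model equilibria with several criteria. Chen, Goh and Yang [7] attached a set-valued gap function $W$ to the weak inequality with operator $F$ and feasible set $K$. The value $W(x)$ is the set of weak maximal elements of $G(x)=\langle F(x),x-K\rangle$. Sensitivity analysis of $W$ therefore depends on computing derivatives of $G$.

Li, Yan and Chen [14] computed the contingent derivative of $G$ under a coerciveness condition, and Li and Li [13] carried their method to second order. Meng and Li [16] introduced the $\Phi$-contingent cone to avoid coerciveness for Minty inequalities. Li and Zhai [15] developed an asymptotic second-order version, and Zhu, Li and Teo [20] treated generalized inequalities. Sun, Chai, Guo and Zeng [18, Theorem 3.2] proved the first-order $\Phi$-cone formula in normed spaces, for compact $K$ and Hadamard directionally differentiable $F$. More recently, Bao and Cao [2, Section 3.3] obtained first- and second-order formulas for nonlinear images of moving constraint sets. They assume regularity and recession conditions that keep the difference quotients of preimages bounded.

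These formulas are of two kinds. Those written with ordinary tangent sets of $K$ need a nondegeneracy condition. Coerciveness, for instance, forces $F(\hat x)$ to be injective, so it fails whenever there are more variables than criteria. Those written with a $\Phi$-contingent cone avoid this condition, but the cone is itself an unevaluated limit involving both $K$ and $F$.

In this paper we improve [18, Theorem 3.2] as follows (Theorem 3.4). Let $K$ be compact, and let $F$ be directionally compact of order $m$. For $m=1$ in finite dimensions, every locally Lipschitz map has this property.

1. The $\Phi$-cone formula extends to order $m$ in normed spaces, provided that the $m$th-order difference quotients of $F$ converge or that $K$ is $\Phi$-derivable.
2. If $K$ is finite-dimensional and subanalytic, derivability is automatic, and the derivative is expressed through ordinary higher-order tangent sets of $K$ without any nondegeneracy condition. The formula uses powers of $t^{1/q}$, where $q$ is bounded in terms of $K$ alone.
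3. If $K\subseteq\mathbb R^n$ is described by polynomial inequalities of degree at most $d$, then $q\le(2d-1)^{n-1}$ suffices. This bound does not depend on $m$, on $F$, or on the numbers of criteria and constraints. Example 3.9 needs $q\ge d^{n-1}$, so the exponent $n-1$ is optimal.

The first statement adapts the proof in [18]. The other two are the main contribution.

We use some known ideas from real algebraic geometry. Deforming a sum of squares and counting critical points by Bézout's theorem is a method of Milnor [17] and of Basu, Pollack and Roy [4]. Effective curve selection is due to Jelonek and Kurdyka [11] and to Basu and Roy [5], and Puiseux denominators of central paths are bounded in [3]. A direct application of [5] to our problem would involve extra variables and degrees growing with $m$. The optimal exponent comes from an additional step, Lemma 3.2, which removes one variable.

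Section 2 contains the definitions and the quoted results. Section 3 treats the derivatives of $G$ and the sharpness of the bound. Section 4 applies the results to the gap function.

## 2. Preliminaries

Let $X$ and $Y$ be real normed spaces. Let $C\ne Y$ be a closed convex cone in $Y$ with nonempty interior, and let $C^+$ be its dual cone. The space $L(X,Y)$ of bounded linear operators carries the operator norm, and we write $\langle A,x\rangle$ or $Ax$. The notation $t_k\downarrow0$ means that $t_k>0$ and $t_k\to0$. Landau symbols refer to $t\downarrow0$.

We fix an integer $m\ge1$ and vectors $(u_i,v_i)\in X\times Y$ for $0\le i<m$, and put
$$\hat x=u_0,\qquad \hat y=v_0,\qquad \xi(t)=\sum_{i=0}^{m-1}t^iu_i,\qquad \eta(t)=\sum_{i=0}^{m-1}t^iv_i .$$

**Definition 2.1.** For $S\subseteq Y$, the set of weak maximal elements is
$$\operatorname{WMax}S=\{y\in S\mid (y+\operatorname{int}C)\cap S=\emptyset\}.$$

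**Definition 2.2.** [1] Let $M:X\rightrightarrows Y$ and $\hat y\in M(\hat x)$. The *$m$th-order contingent derivative* $D^mM(\xi,\eta)(u)$ is the set of $v\in Y$ for which there are $t_k\downarrow0$ and $(u^k,v^k)\to(u,v)$ with
$$\eta(t_k)+t_k^mv^k\in M\big(\xi(t_k)+t_k^mu^k\big).$$
For $m=1$ this is the contingent derivative $DM(\hat x,\hat y)(u)$.

The next definition is a higher-order form of the usual directional compactness.

**Definition 2.3.** A map $F:X\to L(X,Y)$ is *directionally compact of order $m$* at $(\xi,u)$ if there is an operator polynomial $A(t)=\sum_{i=0}^{m-1}t^iA_i$, with $A_0=F(\hat x)$, that has the following property. For all $t_k\downarrow0$ and $u^k\to u$, the operators
$$B_k=\frac{F(x_k)-A(t_k)}{t_k^m},\qquad\text{where } x_k=\xi(t_k)+t_k^mu^k, \tag{2.1}$$
have a convergent subsequence. We denote by $\mathcal B$ the set of all limits obtained in this way.

*Remark 2.4.* If $m=1$ and $F$ is Hadamard directionally differentiable at $\hat x$ in the direction $u$, the property holds with $\mathcal B=\{d_HF(\hat x,u)\}$. By Taylor's formula, it holds with $\mathcal B$ a singleton if $F$ is $m$ times Fréchet differentiable at $\hat x$. It also holds if $X$ and $Y$ are finite-dimensional and $F$ has a Lipschitz derivative of order $m-1$ near $\hat x$, because $(B_k)$ is then bounded.

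The following definition extends the $\Phi$-contingent cone of [16].

**Definition 2.5.** Let $K\subseteq X$, $\bar z\in K$ and $\Phi:\mathbb R\times X\to Y$. The set $T^m_\Phi(K,\bar z)$ consists of the limits of $t_k^{-m}\Phi(t_k,z^k)$, where $t_k\downarrow0$, $z^k\in K$ and $z^k\to\bar z$. We call $K$ *$\Phi$-derivable* if, for each $\bar z\in K$, each element of $T^m_\Phi(K,\bar z)$ can be obtained along every prescribed sequence $t_k\downarrow0$.

**Definition 2.6.** For an integer $q\ge1$, let $\Lambda_q=\{0,\frac1q,\frac2q,\dots,m\}$. The set $J^m_q(K)$ of *tangent jets* consists of the sums
$$z(t)=\sum_{s\in\Lambda_q}t^sz_s,\qquad z_s\in X,$$
that satisfy $\operatorname{dist}(z(t),K)=o(t^m)$.

After the substitution $t=\tau^q$, this says that $z_m$ lies in the ordinary adjacent set of order $qm$ [1] determined by the preceding coefficients. In particular, $J^m_q(K)$ does not involve $F$.

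**Definition 2.7.** Let $K$ be a compact subset of an $n$-dimensional subspace of $X$, which we identify with $\mathbb R^n$, and let $n,d\ge1$. We call $K$ *subanalytic* if it is subanalytic in $\mathbb R^n$. We say that $K$ has *format $(n,d)$* if it is a finite union of sets, each defined by finitely many inequalities $g_j\le0$ with polynomials $g_j$ of degree at most $d$.

Every compact semi-algebraic set has some format [6, Theorem 2.7.2]. Every compact set defined by finitely many real analytic inequalities is subanalytic. We shall use four known facts.

**Lemma 2.8.**

(i) (Newton–Puiseux; see [4, 6].) *For small $t>0$, a semi-algebraic function of $t$ is a convergent Laurent series in some root $t^{1/q}$, with finitely many negative powers. In particular, its sign is eventually constant, and it tends to $0$ if it does so along one sequence $t_k\downarrow0$.*

(ii) (Łojasiewicz; [6, Corollary 2.6.7].) *Let $f,g$ be continuous semi-algebraic functions on a compact semi-algebraic set, with $f^{-1}(0)\subseteq g^{-1}(0)$. Then $|g|^\kappa\le c|f|$ for some $c>0$ and some integer $\kappa\ge1$.*

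(iii) ([8, Chapter 3].) *The resultant of $N$ forms of degree $\delta$ in $N$ variables is a homogeneous integer polynomial in their coefficients, and $\operatorname{Res}(w_1^\delta,\dots,w_N^\delta)=1$. If the degree-$\delta$ parts of $N$ polynomials of degree at most $\delta$ have nonzero resultant, then these polynomials have at most $\delta^N$ common zeros in $\mathbb C^N$.*

(iv) ([9], in particular Corollary 2.15.) *Compact subanalytic sets are definable in the o-minimal structure $\mathbb R_{\rm an}$. Every function definable in $\mathbb R_{\rm an}$ agrees at each point with one of finitely many terms. These terms are built from constants and variables by ring operations, reciprocals, roots and restricted analytic functions, each extended by $0$ outside its domain.*

Here a restricted analytic function is the restriction to a cube $[-1,1]^l$ of a function analytic near that cube.

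## 3. Higher-Order Differential Properties of a Class of Set-Valued Maps

From now on, $K\subseteq X$ is nonempty and compact, $F:X\to L(X,Y)$, and
$$G(x)=\{\langle F(x),x-z\rangle\mid z\in K\}.$$
We assume that $\hat y\in G(\hat x)$ and that $F$ is directionally compact of order $m$ at $(\xi,u)$. Put
$$\Phi(t,z)=A(t)(\xi(t)-z)-\eta(t),\qquad \Omega=\{z\in K\mid A_0(\hat x-z)=\hat y\}.$$
If $T^m_\Phi(K,\bar z)\neq\emptyset$, then $\Phi(0,\bar z)=0$, that is, $\bar z\in\Omega$. For $B\in\mathcal B$, define
$$\Delta(B)=A_0u+\bigcup_{\bar z\in\Omega}\Big(B(\hat x-\bar z)+T^m_\Phi(K,\bar z)\Big).$$

The explicit counterpart of $\Delta(B)$ is the set $\Delta_q(B)$ of all $v\in Y$ for which some jet in $J^m_q(K)$ solves the linear system
$$\sum_{i=0}^{\lfloor s\rfloor}A_i\,(u_{s-i}-z_{s-i})=v_s\qquad(s\in\Lambda_q). \tag{3.1}$$
Here $A_m=B$, $u_m=u$ and $v_m=v$, while $u_s=0$ and $v_s=0$ when $s$ is not an integer.

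We need three lemmas. The first follows the argument of [18, Theorem 3.2].

**Lemma 3.1.** *Let $t_k\downarrow0$, $u^k\to u$ and $B_k\to B$ in (2.1), and put $G_k=t_k^{-m}(G(x_k)-\eta(t_k))$. Every cluster point of a sequence $v^k\in G_k$ lies in $\Delta(B)$. If $K$ is $\Phi$-derivable, every point of $\Delta(B)$ is the limit of such a sequence.*

*Proof.* By (2.1), for every $z\in X$,
$$\frac{\langle F(x_k),x_k-z\rangle-\eta(t_k)}{t_k^m}=A(t_k)u^k+B_k(x_k-z)+\frac{\Phi(t_k,z)}{t_k^m}. \tag{3.2}$$
Let $v^k$ be the value of (3.2) at $z^k\in K$, and let $v$ be a cluster point. Along a subsequence, $v^k\to v$ and $z^k\to\bar z\in K$. Then
$$t_k^{-m}\Phi(t_k,z^k)\to v-A_0u-B(\hat x-\bar z),$$
so $v\in\Delta(B)$.

Now let $K$ be $\Phi$-derivable and $y\in T^m_\Phi(K,\bar z)$. Choose $z^k\to\bar z$ in $K$ with $t_k^{-m}\Phi(t_k,z^k)\to y$. The values of (3.2) at $z^k$ converge to $A_0u+B(\hat x-\bar z)+y$. □

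In the next two lemmas, $K\subseteq\mathbb R^n$, norms are Euclidean, and
$$p(t,z)=\sum_{i=0}^mt^ip_i(z)$$
with affine maps $p_i:\mathbb R^n\to\mathbb R^l$. We call $(t_k,z^k)$ a *null sequence* of $p$ if $t_k\downarrow0$, $z^k\in K$ and $p(t_k,z^k)=o(t_k^m)$. We first show that a small change of $t_k$ makes one linear equation hold exactly.

**Lemma 3.2.** *Suppose that $p$ has a null sequence. Then at least one of the following holds.*

(a) *There is $z^*\in K$ with $p(\cdot,z^*)\equiv0$.*

(b) *There are polynomials $a:\mathbb R\to\mathbb R^n$ and $b:\mathbb R\to\mathbb R$, with $a\not\equiv0$, and a null sequence $(t'_k,z^k)$ such that $a(t'_k)\cdot z^k+b(t'_k)=0$ for all $k$.*

*Proof.* Let $(t_k,z^k)$ be a null sequence, and write
$$P_k(\sigma)=t_k^{-m}p\big(t_k(1+\sigma),z^k\big)=\sum_{j=0}^mc_{k,j}\sigma^j .$$
Then $c_{k,0}\to0$.

Suppose first that all the coefficients tend to $0$. Then so do the coefficients $t_k^{i-m}p_i(z^k)$ of $P_k$ in the basis $(1+\sigma)^i$. Hence $p_i(z^k)\to0$ for $0\le i\le m$, and any cluster point of $(z^k)$ satisfies (a).

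Otherwise, along a subsequence, the numbers
$$r_k=\Big(\max_{1\le j\le m}\|c_{k,j}\|^{1/j}\Big)^{-1}$$
are well defined and bounded. The nonconstant coefficients of $Q_k(\sigma)=P_k(r_k\sigma)$ have norm at most $1$, and one of them has norm $1$. Along a further subsequence, $Q_k$ converges coefficientwise to a polynomial $Q\not\equiv0$ with $Q(0)=0$.

Choose a component $Q^\nu\not\equiv0$, and let $j+1\ge1$ be its order of vanishing at $0$. The derivative $(Q^\nu)^{(j)}$ has a simple zero at $0$. By the intermediate value theorem, for large $k$ there are $\sigma_k\to0$ with
$$(Q_k^\nu)^{(j)}(\sigma_k)=0,\qquad (Q_k^\nu)^{(j+1)}(\sigma_k)\ne0. \tag{3.3}$$
Put $t'_k=t_k(1+r_k\sigma_k)$. Then $t'_k/t_k\to1$ and $t_k^{-m}p(t'_k,z^k)=Q_k(\sigma_k)\to0$. Thus $(t'_k,z^k)$ is a null sequence.

Write $\partial_t^jp^\nu(t,z)=a(t)\cdot z+b(t)$. By (3.3), this function vanishes at $(t'_k,z^k)$ and its $t$-derivative does not. If $a\equiv0$, then $b$ has infinitely many zeros, so the function vanishes identically, a contradiction. Hence (b) holds. □

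**Lemma 3.3.** *Let $K$ be subanalytic. There is an integer $q_K$, depending only on $K$, with the following property. Whenever $p$ has a null sequence, there are $q\le q_K$ and a convergent power series $z(t)$ in $t^{1/q}$ such that*
$$\operatorname{dist}(z(t),K)+\|p(t,z(t))\|=O(t^{m+1/q}). \tag{3.4}$$
*If $K$ has format $(n,d)$, one can take $q_K=(2d-1)^{n-1}$.*

*Proof.* In Steps 1–4 we assume that $K$ has format $(n,d)$.

*Step 1: removing one variable.* Passing to a subsequence and to one member of the union, we may assume that $K=\{z\mid g_j(z)\le0\text{ for all }j\}$. We include among these constraints the affine inequalities of a cube containing $K$. The function
$$\pi(z)=\sum_j\max\{g_j(z),0\}^2$$
is continuously differentiable, and $\{\pi\le1\}$ is compact. By Lemma 2.8(ii), there are $c$ and $\kappa$ such that
$$\operatorname{dist}(z,K)^\kappa\le c\,\pi(z)\qquad\text{whenever }\pi(z)\le1. \tag{3.5}$$

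In case (a) of Lemma 3.2, take $z(t)=z^*$ and $q=1$. In case (b), we may assume that the last component of $a$ is not identically zero. Solving $a(t)\cdot z+b(t)=0$ for the last coordinate gives $z=Z(t,w)$, where $w\in\mathbb R^{n-1}$ lists the other coordinates. The map $Z$ is affine in $w$, with coefficients in the field $\mathbb R(t)$. There is a null sequence of the form $(t_k,Z(t_k,w^k))$, and $(w^k)$ is bounded.

*Step 2: a penalty function with few critical points.* For $\gamma>0$, put
$$\Psi(t,w)=\frac{\|p(t,Z(t,w))\|^2}{t^{2m}}+\frac{\pi(Z(t,w))}{t^{\kappa(m+1)}}+\gamma t\sum_{i=1}^{n-1}w_i^{2d}.$$
For each set $I$ of constraint indices, let $\Psi_I$ be the same expression with $\pi$ replaced by $\sum_{j\in I}g_j^2$. It is a polynomial in $w$ of degree at most $2d$ over $\mathbb R(t)$.

Let $n\ge2$. The part of degree $2d-1$ of $\partial\Psi_I/\partial w_i$ is $h_i+\varepsilon w_i^{2d-1}$, where $\varepsilon=2d\gamma t$ and the form $h_i$ does not depend on $\gamma$. By Lemma 2.8(iii), the resultant of these forms is a monic polynomial in $\varepsilon$ over $\mathbb R(t)$. It has only finitely many roots in that field.

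We can therefore fix $\gamma>0$ so that, for every $I$, the resultant is a nonzero rational function of $t$. Then, for every $I$ and all small $t>0$,
$$\nabla_w\Psi_I(t,w)=0\ \text{ has at most }(2d-1)^{n-1}\text{ solutions }w\in\mathbb C^{n-1}. \tag{3.6}$$
For $n=1$ the space $\mathbb C^{n-1}$ is a single point, so (3.6) holds trivially.

*Step 3: the arc.* For small $t>0$, the function $\Psi(t,\cdot)$ is continuous and has compact sublevel sets. Let $w(t)$ be its lexicographically least minimizer, and put $z(t)=Z(t,w(t))$. These maps are semi-algebraic by the Tarski–Seidenberg theorem. We have
$$0\le\Psi(t_k,w(t_k))\le\Psi(t_k,w^k)\to0 .$$
By Lemma 2.8(i), $\Psi(t,w(t))\to0$ as $t\downarrow0$. The three terms of $\Psi$ are nonnegative, so each tends to $0$. Together with (3.5), this gives
$$p(t,z(t))=o(t^m),\qquad \operatorname{dist}(z(t),K)=o(t^{m+1}). \tag{3.7}$$
In particular, $z(t)$ and $w(t)$ are bounded.

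Hence $w(t)=\omega(t^{1/q})$ with $\omega$ analytic at $0$, and we take $q$ minimal. The map $z(t)$ is meromorphic in $t^{1/q}$ and bounded, so it is analytic in $t^{1/q}$. The same is then true of $p(t,z(t))$, and (3.4) follows from (3.7).

*Step 4: counting conjugates.* For small $t>0$, the set $I=\{j\mid g_j(z(t))>0\}$ is constant. At the minimizer we have $\nabla_w\Psi_I=\nabla_w\Psi=0$. Thus
$$\nabla_w\Psi_I(\tau^q,\omega(\tau))=0$$
for small $\tau>0$. By analytic continuation, this holds for all small complex $\tau\ne0$. Consequently, for each $q$th root of unity $\theta$, the point $\omega(\theta\tau)$ solves the system in (3.6) at $t=\tau^q$.

The $q$ series $\omega(\theta\tau)$ are pairwise different. Otherwise $\omega$ would be invariant under a root of unity of some order $e>1$ dividing $q$. It would then be a series in $\tau^e$, contrary to the minimality of $q$. So these series take $q$ different values for small $\tau>0$, and (3.6) gives $q\le(2d-1)^{n-1}$.

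*Step 5: subanalytic sets.* For $(H,h)\in\mathbb R^{n\times n}\times\mathbb R^n$, let $\chi(H,h)$ be the lexicographically least minimizer of $z^{\mathsf T}Hz+2h^{\mathsf T}z$ over $K$. This map is definable in $\mathbb R_{\rm an}$ and depends only on $K$. Apply Lemma 2.8(iv) to its coordinates. Let $q=q_K$ be the product of the indices of all occurrences of roots in the resulting terms.

Substituting polynomials in $t$ into any of these terms gives, for small $t>0$, a function meromorphic in $t^{1/q}$. This follows by induction on the term. Ring operations and reciprocals preserve a common denominator of the exponents, and a $j$th root multiplies it by $j$. The argument of a restricted analytic function eventually stays either outside the cube or inside it. In the first case the value is $0$. In the second case the argument is a power series with constant term in the cube, so the composition is again a convergent power series.

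Write $p(t,z)=M(t)z+m_0(t)$, and put
$$z(t)=\chi\big(M(t)^{\mathsf T}M(t),\,M(t)^{\mathsf T}m_0(t)\big).$$
This point minimizes $\|p(t,\cdot)\|$ over $K$. By o-minimality, each of its coordinates is given by one fixed term for small $t>0$. Being bounded, $z(t)$ is therefore analytic in $t^{1/q}$. The series $p(t,z(t))$ is $o(t^m)$ along the null sequence, so it is $O(t^{m+1/q})$. □

We can now prove the main result.

**Theorem 3.4.** *Let $K$ be compact, let $\hat y\in G(\hat x)$, and let $F$ be directionally compact of order $m$ at $(\xi,u)$.*

(i) *If $\mathcal B$ is a singleton or $K$ is $\Phi$-derivable, then*
$$D^mG(\xi,\eta)(u)=\bigcup_{B\in\mathcal B}\Delta(B). \tag{3.8}$$

(ii) *If $K$ is subanalytic, then it is $\Phi$-derivable. Moreover, there is an integer $q_K$, depending only on $K$, such that $\Delta(B)=\bigcup_{q\le q_K}\Delta_q(B)$ for all $B\in\mathcal B$. Hence*
$$D^mG(\xi,\eta)(u)=\bigcup_{B\in\mathcal B}\ \bigcup_{q=1}^{q_K}\Delta_q(B). \tag{3.9}$$

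(iii) *If $K$ has format $(n,d)$, then* (ii) *holds with $q_K=(2d-1)^{n-1}$.*

*Proof.* (i) Let $v\in D^mG(\xi,\eta)(u)$, with sequences as in Definition 2.2. Along a subsequence, $B_k\to B\in\mathcal B$, and Lemma 3.1 gives $v\in\Delta(B)$.

Conversely, let $v=A_0u+B(\hat x-\bar z)+y$ with $B\in\mathcal B$ and $y\in T^m_\Phi(K,\bar z)$. If $K$ is $\Phi$-derivable, apply Lemma 3.1 to sequences for which $B_k\to B$. If $\mathcal B=\{B\}$, take sequences $(t_k,z^k)$ that define $y$, and put $u^k=u$. Along a subsequence $B_k\to B$, and the values of (3.2) at $z^k$ tend to $v$. In both cases $v\in D^mG(\xi,\eta)(u)$.

(ii) and (iii). Let $z(t)\in J^m_q(K)$. System (3.1) says that all powers $t^s$ with $s\le m$ have coefficient zero in
$$R(t)=\big(A(t)+t^mB\big)\big(\xi(t)+t^mu-z(t)\big)-\eta(t)-t^mv .$$
Equivalently, $R(t)=o(t^m)$. On the other hand,
$$R(t)=\Phi(t,z(t))+t^m\Big[A(t)u+B\big(\xi(t)+t^mu-z(t)\big)-v\Big]. \tag{3.10}$$
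Hence (3.1) is equivalent to
$$t^{-m}\Phi(t,z(t))\to v-A_0u-B(\hat x-z_0)\qquad(t\downarrow0). \tag{3.11}$$

Replacing $z(t)$ by a nearest point of $K$ changes $\Phi(t,z(t))$ by $o(t^m)$. So, if (3.11) holds, its limit belongs to $T^m_\Phi(K,z_0)$ and is obtained along every sequence $t_k\downarrow0$. In particular, $\Delta_q(B)\subseteq\Delta(B)$ for every $q$.

For the converse, let $y\in T^m_\Phi(K,\bar z)$. For $z\in\mathbb R^n$, define $p(t,z)$ by deleting the powers of $t$ above $m$ from
$$\big(\Phi(t,z)-t^my,\ \ t^m(z-\bar z)\big).$$
The deleted terms are $O(t^{m+1})$ on bounded sets. The values of $p$ lie in a finite-dimensional space, which we identify with $\mathbb R^l$. The sequences defining $y$ form a null sequence of $p$.

Take $q\le q_K$ and the series given by Lemma 3.3. Truncating this series after the power $t^m$ changes it by $O(t^{m+1/q})$. We obtain a jet $z(t)\in J^m_q(K)$ with
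$$z_0=\bar z,\qquad \operatorname{dist}(z(t),K)+\|\Phi(t,z(t))-t^my\|=O(t^{m+1/q}). \tag{3.12}$$
The equality $z_0=\bar z$ comes from the second component of $p$.

By (3.11), $A_0u+B(\hat x-\bar z)+y\in\Delta_q(B)$. As noted above, $y$ is then obtained along every sequence $t_k\downarrow0$, so $K$ is $\Phi$-derivable. Formula (3.9) follows from (i), and the value of $q_K$ in (iii) is that of Lemma 3.3. □

*Remark 3.5.* For $m=1$ we have $\Phi(t,z)=\hat F(z)-\hat y$, where $\hat F(z)=\langle F(\hat x),\hat x-z\rangle$. For $\bar z\in\Omega$, the set $T^1_\Phi(K,\bar z)$ is then the cone $T_{\hat F}(K,\bar z)$ of [18]. Thus [18, Theorem 3.2] is the case $m=1$, $\mathcal B=\{d_HF(\hat x,u)\}$ of part (i).

Writing out (3.1) for $m=1$ gives an explicit formula that needs neither coerciveness nor differentiability.

**Corollary 3.6.** *Let $X$ and $Y$ be finite-dimensional, let $K$ be compact and subanalytic, let $\hat y\in G(\hat x)$, and let $F$ be Lipschitz near $\hat x$. Then $DG(\hat x,\hat y)(u)$ consists exactly of the vectors*
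$$\langle F(\hat x),u-z_1\rangle+\langle B,\hat x-z_0\rangle,$$
*where $B\in\mathcal B$, $q\le q_K$, $z(t)\in J^1_q(K)$, $z_0\in\Omega$, and $\langle F(\hat x),z_s\rangle=0$ for $0<s<1$.*

The proof of Theorem 3.4 also gives a rate of approximation.

**Corollary 3.7.** *In Theorem 3.4(ii), suppose that $\mathcal B=\{B\}$ and $F(\xi(t)+t^mu)=A(t)+t^mB+O(t^{m+1})$. Then every $v\in D^mG(\xi,\eta)(u)$ satisfies*
$$\operatorname{dist}\big(\eta(t)+t^mv,\ G(\xi(t)+t^mu)\big)=O(t^{m+1/q_K}).$$

*Proof.* Write $v=A_0u+B(\hat x-\bar z)+y$ with $y\in T^m_\Phi(K,\bar z)$, and take the jet in (3.12). The bracket in (3.10) equals $-y+O(t^{1/q})$, so $R(t)=O(t^{m+1/q})$. In the definition of $R$, replace $z(t)$ by a nearest point of $K$, and replace $A(t)+t^mB$ by $F(\xi(t)+t^mu)$. Both changes preserve the estimate. □

*Remark 3.8.* Integer exponents suffice in two cases.

First, let $F(\hat x)$ be injective, as it is under coerciveness. Induction in (3.1) gives $z_s=0$ for all noninteger $s$. For subanalytic $K$, Corollary 3.6 then takes the form of [14, Theorem 3.1] and [18, Corollary 3.4].

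Second, let $K$ be a finite union of polytopes. Then $d=1$, so $q_K=1$ at every order, whatever the rank of $F(\hat x)$. For a polytope $K=\{z\in\mathbb R^n\mid a_j\cdot z\le b_j\}$, the set $J^m_1(K)$ is described by the condition that each vector
$$(a_j\cdot z_0-b_j,\ a_j\cdot z_1,\ \dots,\ a_j\cdot z_m)$$
is lexicographically nonpositive. This case is close in spirit to Jeroslow's asymptotic linear programming [12].

The following examples show that fractional exponents are needed in general, and that the bound has the right order in $d$.

**Example 3.9.** Let $X=\mathbb R^n$, $Y=\mathbb R$, $\langle F(x),\zeta\rangle=-\zeta_n$, and
$$K=\{\zeta\in[0,1]^n\mid \zeta_{i+1}=\zeta_i^d\text{ for }1\le i<n\}.$$
This set has format $(n,d)$. Let $m$ be arbitrary. For $0\le i\le m$, take $u_i=0$, and take $v_i=0$ except for $v_1=1$. Since $G(0)=[0,1]$, we have $v_m\in D^mG(\xi,\eta)(0)$.

Suppose that $z(t)\in J^m_q(K)$ solves (3.1). Its last coordinate is $t$, so a nearest point of $K$ has last coordinate $t+o(t)$. The first coordinate of that point, and hence of $z(t)$, is $t^{1/d^{n-1}}(1+o(1))$. Therefore $d^{n-1}$ divides $q$.

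At every order, the best bound valid for all sets of format $(n,d)$ thus lies between $d^{n-1}$ and $(2d-1)^{n-1}$. We do not determine its exact value.

Subanalyticity cannot simply be omitted from Theorem 3.4(ii). Take $n=2$ and replace $K$ by $\{(\alpha,e^{-1/\alpha})\mid 0<\alpha\le1\}\cup\{0\}$. The first coordinate of $z(t)$ would then be asymptotic to $1/\log(1/t)$, which is impossible for every $q$.

**Example 3.10.** Large denominators also occur for convex sets. Let $n\ge3$, $d\ge2$ and $N=d^{n-2}$. Let $K$ consist of the points $z=(\alpha,\beta,\zeta_1,\dots,\zeta_{n-2})\in[0,1]^n$ with
$$\zeta_j^d\le\alpha^{d-1}\zeta_{j-1}\quad(1\le j\le n-2),\qquad \alpha^2\le\beta\zeta_{n-2},$$
where $\zeta_0=1$. This set has format $(n,d)$. It is convex because weighted geometric means are concave. By induction, $\zeta_{n-2}\le\alpha^{1-1/N}$ on $K$.

Let $\langle F(x),z\rangle=-(\alpha,\beta)\in\mathbb R^2$. The points with $\alpha=t$, $\beta=t^{1+1/N}$ and $\zeta_j=t^{1-d^{-j}}$ lie in $K$. Hence $(1,0)\in DG(0,0)(0)$.

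If a jet in $J^1_q(K)$ solves (3.1) for this vector, its nearest points in $K$ satisfy $\alpha=t+o(t)$ and $\beta=o(t)$. Thus $\zeta_{n-2}/t\to\infty$ and $\zeta_{n-2}=O(t^{1-1/N})$. The leading exponent of the last coordinate of the jet lies in $[1-1/N,1)$, which forces $q\ge d^{n-2}$.

**Example 3.11.** At second order, integer exponents can miss the whole derivative, even for convex $K$ and affine $F$. Take the set of Example 3.10 with $n=3$ and $d=2$:
$$K=\{(\alpha,\beta,\zeta)\in[0,1]^3\mid\zeta^2\le\alpha,\ \alpha^2\le\beta\zeta\}.$$
Let $\langle F(x),(\alpha,\beta,\zeta)\rangle=-(\alpha,\ \beta-x^{(1)}\zeta)$, where $x^{(1)}$ is the first coordinate of $x$. Take $m=2$, $\xi(t)=(t,0,0)$, $\eta=0$ and $u=0$. Then
$$\langle F(\xi(t)),\xi(t)-(\alpha,\beta,\zeta)\rangle=(\alpha-t,\ \beta-t\zeta).$$
This vanishes at $(t,t^{3/2},t^{1/2})\in K$, so $0\in D^2G(\xi,\eta)(0)$.

Suppose that a jet in $J^2_1(K)$ solves (3.1) for some $v$. Its nearest points in $K$ satisfy $\alpha=t+O(t^2)$ and $\beta=t\zeta+O(t^2)$. Since $\zeta^2\le\alpha$, we have $\zeta\to0$. The exponents are integers, so $\zeta=O(t)$. Then $\beta\zeta=O(t^3)$, which contradicts $\alpha^2\le\beta\zeta$. Hence $\Delta_1(B)=\emptyset$ for the only element $B$ of $\mathcal B$.

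## 4. Higher-Order Sensitivity Properties of Weak Vector Variational Inequalities

The weak vector variational inequality asks for $x^*\in K$ such that
$$\langle F(x^*),x^*-z\rangle\notin\operatorname{int}C\qquad\text{for all }z\in K.$$
By [7], the map $W(x)=\operatorname{WMax}G(x)$ is a gap function for this problem. That is, for $x\in K$ the set $W(x)$ does not meet $-\operatorname{int}C$, and it contains $0$ exactly when $x$ is a solution.

We now estimate the derivatives of $W$. The condition used for equality is of the type introduced by Tanino [19], and we follow his supporting-functional approach.

**Theorem 4.1.** *Let $\hat y\in W(\hat x)$, let $F$ be directionally compact of order $m$ at $(\xi,u)$, and let $K$ be compact and $\Phi$-derivable. Then*
$$D^mW(\xi,\eta)(u)\subseteq\bigcup_{B\in\mathcal B}\operatorname{WMax}\Delta(B). \tag{4.1}$$
*Equality holds if $Y$ is finite-dimensional, $K$ is convex, and the following normal efficiency condition is satisfied:*

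(N) *Every $\lambda\in C^+\setminus\{0\}$ that attains its maximum over $G(\hat x)$ at $\hat y$ belongs to $\operatorname{int}C^+$.*

*Proof.* Let $v\in D^mW(\xi,\eta)(u)$, with sequences as in Definition 2.2. We may assume that $B_k\to B$. Then $v^k\in\operatorname{WMax}G_k$, and Lemma 3.1 gives $v\in\Delta(B)$.

Suppose that $\tilde v\in\Delta(B)$ and $\tilde v-v\in\operatorname{int}C$. The same lemma gives $\tilde v^k\in G_k$ with $\tilde v^k\to\tilde v$. Then $\tilde v^k-v^k\in\operatorname{int}C$ for large $k$, a contradiction. This proves (4.1).

Now assume the additional conditions, and let $v\in\operatorname{WMax}\Delta(B)$. Choose sequences in (2.1) with $B_k\to B$, and choose $v^k\in G_k$ with $v^k\to v$. Put $y_k=\eta(t_k)+t_k^mv^k\in G(x_k)$. Then $y_k\to\hat y$. Since $F(x_k)\to F(\hat x)$, the compact convex sets $G(x_k)$ converge to $G(\hat x)$ in the Hausdorff distance.

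Fix $e\in\operatorname{int}C$, and let $\rho_k\ge0$ be the largest number with $y_k+\rho_ke\in G(x_k)-C$. These numbers exist and are bounded, because $G(x_k)-C$ is closed and any nonzero functional in $C^+$ is positive at $e$. Write
$$y_k+\rho_ke=g_k-c_k,\qquad g_k\in G(x_k),\quad c_k\in C.$$
This is a boundary point of the convex set $G(x_k)-C$, so it maximizes some unit functional $\lambda_k$ over that set. It follows that $\lambda_k\in C^+$, that $\lambda_k(c_k)=0$, and that $g_k$ maximizes $\lambda_k$ over $G(x_k)$. In particular, $g_k\in W(x_k)$.

Pass to a subsequence with $\lambda_k\to\lambda$, $\rho_k\to\rho$ and $g_k\to g\in G(\hat x)$. Then $g-\hat y\in\rho e+C$. Since $\hat y$ is weakly maximal, $\rho=0$. Therefore
$$\lambda(\hat y)=\lim\lambda_k(y_k+\rho_ke)=\lim\lambda_k(g_k)=\max_{G(\hat x)}\lambda .$$
By (N), $\lambda\in\operatorname{int}C^+$. Hence $\lambda_k\in\operatorname{int}C^+$ for large $k$, and $\lambda_k(c_k)=0$ forces $c_k=0$. Thus $y_k+\rho_ke\in W(x_k)$.

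Suppose that $\rho_k\ge\sigma t_k^m$ for some $\sigma>0$ and infinitely many $k$. By convexity, $v^k+\sigma e\in G_k$ for these $k$. Lemma 3.1 then gives $v+\sigma e\in\Delta(B)$, which contradicts the weak maximality of $v$. So $\rho_k=o(t_k^m)$, and $v\in D^mW(\xi,\eta)(u)$. □

Combining Theorems 3.4 and 4.1 removes the derivability assumption for subanalytic sets.

**Corollary 4.2.** *Let $K$ be compact and subanalytic, let $\hat y\in W(\hat x)$, and let $F$ be directionally compact of order $m$ at $(\xi,u)$. Then*
$$D^mW(\xi,\eta)(u)\subseteq\bigcup_{B\in\mathcal B}\operatorname{WMax}\Big(\bigcup_{q=1}^{q_K}\Delta_q(B)\Big).$$
*One can take $q_K=(2d-1)^{n-1}$ if $K$ has format $(n,d)$. Equality holds if $Y$ is finite-dimensional, $K$ is convex and* (N) *is satisfied.*

*Remark 4.3.* For $m=1$ and Hadamard directionally differentiable $F$, inclusion (4.1) is [18, Theorem 4.2 and Corollary 4.4]. For subanalytic $K$, the derivability hypothesis of those results is always satisfied, and Corollary 4.2 replaces their $\Phi$-contingent cone by the linear system (3.1).
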